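# Synthesis of Delay-Robust Supervisors over Two-State Channels Is Decidable Only for a Single Uncontrollable Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai, Gan and Wonham test whether given local controllers of a discrete-event system keep their logical behavior when selected events pass through 2-state channels with unbounded delay. We ask whether *any* nonblocking local controllers, possibly less permissive than the optimal ones, meet the specification and pass this test. Events without a channel are available to all controllers instantly, and an uncontrollable event must never be blocked by its channel. For a fixed network with at least one channel, we prove that the question is decidable if and only if all channels carry the same event and that event is uncontrollable. In that case each receiver may treat the event as a one-bit flag, and synthesis takes exponential time; for one channel the problem is EXPTIME-complete. In contrast, it is undecidable for two agents and one controllable event on one channel.

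## I. Introduction

Supervisor localization [2] turns an optimal nonblocking supervisor [3] of a discrete-event system (DES) into local controllers that exchange events without delay. Zhang, Cai, Gan and Wonham [1] send some of these events through channels of capacity one and unbounded delay. They call the controllers *delay-robust* if the logical behavior is unchanged, and give an effective test for this property. A second test checks that no uncontrollable event is blocked by a full channel.

When an event is delay-critical, the remedy in [1] is to transmit it faster. Often, however, the network is fixed and maximal permissiveness is negotiable. Can one decide whether *some* nonblocking distributed supervisor meets the specification and passes both tests?

Several authors construct delay-tolerant controllers. Zhang and Cai [4] use relative coobservability, a sufficient condition. Moormann et al. [5] add mutual exclusion locks to the architecture. Neither method decides the question above.

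Known negative results use stronger forms of uncertainty. Tripakis [6] and Kalyon et al. [7] use unbounded queues. Pnueli and Rosner [8], Finkbeiner and Schewe [9] and Thistle [10] hide different inputs from different controllers, as does Yin [11] in recent work on exclusive-or fusion. Bollig et al. [12] classify two-process synthesis under message loss. In our setting every event can be sent to every controller, no message is lost, and the closed loop is finite-state. Indeed, the channel of [1] was chosen for its tractability.

We show that this tractability extends from verification to synthesis in just one nontrivial case, that of a single uncontrollable channeled event. One controllable channeled event already makes synthesis undecidable. So do two uncontrollable ones, even if both go to the same receiver.

The control status matters because of the second test of [1]. If an event can never be blocked, its receiver can leave each message unread until it needs it. A controllable event may instead be held back by a full channel. This back pressure reveals the order of events approximately, and approximate order is enough to compare successive configurations of a Turing machine.

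Some ingredients are borrowed. Enforcing constraints along chains of indistinguishable histories goes back to [8] and is central in [11], [12]. Our reduction for two events adapts the use of reversible machines by Barceló, Figueira and Morvan [13] for regular coloring of automatic graphs. The tree-automata step follows the method of Kupferman and Vardi [14].

Section II fixes the model, Section III gives the classification, and Section IV treats an example. Two longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

The plant $\mathbf G$ is the synchronous product of finite trim generators $\mathbf G_1,\dots,\mathbf G_n$ with disjoint alphabets $\Sigma_j$. Let $\Sigma_{jc}\subseteq\Sigma_j$ be the controllable events of agent $j$, and let $\Sigma=\bigcup_j\Sigma_j$. An event $\sigma$ is *eligible* after $s$ if $s\sigma\in L(\mathbf G)$. Given a generator $\mathbf{SPEC}$ over $\Sigma$, put $K=L_m(\mathbf G)\cap L_m(\mathbf{SPEC})$. An overbar denotes prefix closure.

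A *local controller* $\mathbf{LOC}_j$ is a finite deterministic generator over $\Sigma$, with marker states, in which every event outside $\Sigma_{jc}$ is defined at every state. Thus it may import any event, but can disable only its own controllable events. Write $L$ and $L_m$ for the closed and marked behaviors of $Sync(\mathbf G,\mathbf{LOC}_1,\dots,\mathbf{LOC}_n)$.

### B. Distributed Control with Communication Delay

For $r\in\Sigma_i$ and $j\ne i$, the channel $\mathbf{CH}(i,r,j)$ of [1] has transitions
$$0\xrightarrow{\,r\,}1\xrightarrow{\,r'_j\,}0 .$$
State 0 (empty) is initial and is the only marker state. The event $r'_j$ is the *signal* of $r$.

A *network* $\mathcal N$ specifies $n$, a finite set of channels, and the control status of the events they carry. An event is *slow for $j$* if it has a channel to $j$, and *fast for $j$* otherwise. The controller $\mathbf{LOC}'_j$ is $\mathbf{LOC}_j$ with each event slow for $j$ renamed to its signal.

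Write $L'$ and $L'_m$ for the behaviors of the product of $\mathbf G$, the $\mathbf{LOC}'_j$ and the channels. Let $P$ erase signals. The controllers are *delay-robust* [1] if $PL'=L$, $PL'_m=L_m$, and
$$w\in L',\ (Pw)v\in L_m\ \Longrightarrow\ (\exists v')\ Pv'=v,\ wv'\in L'_m. \tag{1}$$
An uncontrollable event is *blocked* if, after some $w\in L'$, it is eligible in the plant while one of its channels is full.

Call $w\in L'$ *settled* if it leaves all channels empty. A pending signal can always be delivered, and this affects only its channel and its receiver. The *prompt run* of $s\in\Sigma^*$ inserts all signals immediately after their events. It belongs to $L'$ (resp. $L'_m$) exactly when $s$ belongs to $L$ (resp. $L_m$).

**Lemma 1.**

(a) *Suppose $\overline{L_m}=L$ and the controllers are delay-robust. Let $w\in L'$ leave the channels into $j$ empty, and let $\sigma\in\Sigma_j$ be eligible after $Pw$. Then $(Pw)\sigma\in L$ if and only if $\mathbf{LOC}'_j$ enables $\sigma$ after $w$.*

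(b) *Let $K_0\ne\emptyset$. Suppose that for all $w\in L'$ with $Pw\in\overline{K_0}$, and all $\sigma\in\Sigma$:*

1. *$w\sigma\in L'$ implies $(Pw)\sigma\in\overline{K_0}$;*
2. *if $w$ is settled, the converse also holds, and $w\in L'_m$ if and only if $Pw\in K_0$.*

*Then $L=\overline{K_0}$, $L_m=K_0$, and the controllers are delay-robust.*

*Proof.* (a) Delivering the other pending signals does not affect $\mathbf{LOC}'_j$, so assume $w$ is settled. If $\sigma$ is enabled, then $w\sigma\in L'$ and $(Pw)\sigma\in L$. Conversely, extend $(Pw)\sigma\in L$ to a marked string and apply (1). The continuation cannot begin with a signal, so it begins with $\sigma$.

(b) Condition 1 gives $PL'\subseteq\overline{K_0}$. Marked strings are settled, so $PL'_m\subseteq K_0$. By condition 2, any continuation of $Pw$ in $\overline{K_0}$ can be executed by emptying the channels and then proceeding promptly. The result is marked exactly when its projection is in $K_0$. Taking $w=\epsilon$ gives the language equalities, and general $w$ gives (1). ∎

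## III. Existence of Delay-Robust Supervisors

**Definition 1.** An instance of $\mathrm{DRS}(\mathcal N)$ consists of $\mathbf{SPEC}$ and agents $\mathbf G_1,\dots,\mathbf G_n$. Their alphabets contain the channeled events of $\mathcal N$ and any number of further, unchanneled events. A *solution* is a family of local controllers such that:

- (P1) $\overline{L_m}=L$ and $L_m\subseteq K$;
- (P2) the controllers are delay-robust;
- (P3) no uncontrollable event is blocked.

The problem is to decide whether a solution exists. Since $\epsilon\in L$, (P1) forces $L_m\neq\emptyset$.

**Theorem 1.** *$\mathrm{DRS}(\mathcal N)$ is decidable if and only if $\mathcal N$ has no channel, or all its channels carry the same uncontrollable event.*

Without channels this is the classical problem of [2], [3]. The remaining cases are Propositions 1–3 below.

### A. One Uncontrollable Event

Let the uncontrollable event $r\in\Sigma_i$ be the only channeled event, and let $J\neq\emptyset$ be its set of receivers. Let $\pi$ erase $r$, and put $\Theta=\Sigma-\{r\}$ and $\Sigma_F=\bigcup_{j\notin J}\Sigma_{jc}$.

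**Definition 2.** A *flag policy* is a pair of maps
$$\varphi:\Theta^*\times\bigcup_{j\in J}\Sigma_{jc}\to\{\mathit{free},\mathit{take},\mathit{off}\},\qquad \psi:\Sigma^*\to 2^{\Sigma_F}.$$
Each $j\in J$ has a flag $b_j$, initially 0, and $r$ sets all flags to 1. After a string $s$, an eligible event $\sigma$ is *permitted* in these cases:

- $\sigma$ is uncontrollable, or $\sigma\in\psi(s)$;
- $\varphi(\pi s,\sigma)=\mathit{free}$;
- $\sigma\in\Sigma_{jc}$, $\varphi(\pi s,\sigma)=\mathit{take}$ and $b_j=1$, in which case $\sigma$ resets $b_j$ to 0.

Let $L(\varphi,\psi)$ be the language of permitted sequences. The policy is *valid* if:

- (V1) whenever $r$ is eligible after a string of $L(\varphi,\psi)$, all flags are 0;
- (V2) every string of $L(\varphi,\psi)$ extends within $L(\varphi,\psi)$ to a string of $K$.

It is *finite-state* if finite automata compute $\varphi$ and $\psi$.

Under a flag policy, a receiver never uses the position of $r$ among the other events. The next theorem shows that nothing is lost by this restriction.

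**Theorem 2.** *Suppose the only channeled event is uncontrollable. Then the closed behaviors of solutions are exactly the languages of valid finite-state flag policies.*

*Proof.* Take a solution, and let $\delta_j$ be the transition function of $\mathbf{LOC}_j$. For $j\in J$ and $u\in\Theta^*$ we define the state $y_j(u)$ reached when signals are delivered only on demand. Let $y_j(\epsilon)$ be the initial state. For $y=y_j(u)$ and $\sigma\in\Theta$, apply the first rule that fits:

- if $\delta_j(y,\sigma)$ is defined, it is $y_j(u\sigma)$, and the label is *free*;
- if $\delta_j(y,r\sigma)$ is defined, it is $y_j(u\sigma)$, and the label is *take*;
- otherwise $y_j(u\sigma)=y$, and the label is *off*.

For $\sigma\in\Sigma_{jc}$, let $\varphi(u,\sigma)$ be this label. Let $\psi(s)$ consist of the events of $\Sigma_F$ that their controllers enable after $s$. Both maps are finite-state.

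We prove by induction on $s\in L$ that $s\in L(\varphi,\psi)$, and that some $w\in L'$ with $Pw=s$ leaves each $\mathbf{LOC}'_j$, $j\in J$, at $y_j(\pi s)$ and its channel at state $b_j$. The induction step also shows that $s$ has the same next events in $L$ and in $L(\varphi,\psi)$. Let $\sigma$ be eligible after $s$.

If $\sigma=r$, then by (P3) all channels are empty. Hence all flags are 0, and $wr$ is the required run. Any other uncontrollable event, and any event of $\Sigma_F$, is treated alike in both languages; when it is permitted, use $w\sigma$.

Now let $\sigma\in\Sigma_{jc}$ with $j\in J$. If its label is *free*, then $w\sigma\in L'$. If its label is *take* and $b_j=1$, then $wr'_j\sigma\in L'$. In both cases $s\sigma\in PL'=L$ and the invariant is preserved. In the remaining cases, deliver $r'_j$ if it is pending. Then $\mathbf{LOC}'_j$ still disables $\sigma$, so $s\sigma\notin L$ by Lemma 1(a).

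Thus $L=L(\varphi,\psi)$ and (V1) holds. Condition (V2) follows from (P1).

Conversely, take a valid finite-state policy. Agents outside $J$ implement $\psi$. Agent $i$ also tracks $\mathbf{SPEC}$ and marks accordingly, while all other controllers mark every state. Each $j\in J$ implements $\varphi$ with a local bit $a_j$ in place of $b_j$. This bit is set by $r'_j$ and reset by its *take* events.

By induction, each $w\in L'$ satisfies $Pw\in L(\varphi,\psi)$ and
$$b_j=a_j+(\text{state of the channel to }j),\qquad j\in J.$$
Indeed, when $r$ is eligible, (V1) makes both summands 0; this also proves (P3). A signal moves a unit from the channel to $a_j$, and a *take* event removes a unit from both $a_j$ and $b_j$. At settled strings $a_j=b_j$. Lemma 1(b) therefore applies to $K_0=L(\varphi,\psi)\cap K$, whose closure is $L(\varphi,\psi)$ by (V2). ∎

**Proposition 1.** *If all channels of $\mathcal N$ carry the same uncontrollable event, then $\mathrm{DRS}(\mathcal N)$ can be decided, and a solution constructed when one exists, in exponential time. If there is exactly one such channel, the problem is EXPTIME-complete.*

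The proof is in Appendix A.

### B. One Controllable Event

We first prepare two tools used in both undecidability proofs.

Fix a solution of some instance. Call $s,\tilde s\in L$ *$j$-twins* if they are projections of settled strings that lead $\mathbf{LOC}'_j$ to the same state. This relation is reflexive and symmetric, but need not be transitive.

**Lemma 2.** *Let $s,\tilde s$ be $j$-twins.*

(a) *If $\sigma\in\Sigma_j$ is eligible after both, then $s\sigma\in L$ if and only if $\tilde s\sigma\in L$.*

(b) *Let $sv,\tilde s\tilde v\in L$. Suppose the signals for $j$ can be inserted into $v$ and $\tilde v$, respecting the channels and leaving them empty, so that $j$ observes the same sequence. Suppose also that, at each event of $\Sigma_{jc}$ in this sequence, the channels into $j$ are empty in at least one of the two runs. Then $sv$ and $\tilde s\tilde v$ are $j$-twins. In particular this holds if $v=\tilde v$.*

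*Proof.* Part (a) follows from Lemma 1(a). For (b), deliver signals to all other agents promptly, and proceed along the common observation. Events of other agents are enabled by Lemma 1(a). An event of $\Sigma_{jc}$ is likewise enabled in a run where the channels into $j$ are empty. It is then enabled in the other run, since $\mathbf{LOC}'_j$ is in the same state. ∎

Let $M$ be a deterministic Turing machine, started on the empty tape in a nonhalting state. The machines that accept and the machines that reject are recursively inseparable. It therefore suffices to construct instances that are solvable when $M$ accepts and unsolvable when $M$ rejects.

**Lemma 3.** *From $M$ one can compute regular sets $I,\mathit{Acc},\mathit{Rej},\mathit{Even}\subseteq\{0,1\}^+$, with $I\cap\mathit{Rej}=\emptyset$, and a regular language $E$ over $\{0,1\}^2$. Read $E$ as a set of directed edges $(x,y)$ between words of equal length. Then:*

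1. *every edge has exactly one end in $\mathit{Even}$;*
2. *$M$ accepts (resp. rejects) if and only if a nonempty directed path leads from $I$ to $\mathit{Acc}$ (resp. $\mathit{Rej}$);*
3. *if $M$ accepts, the union $Z$ of the undirected components meeting $I$ is regular and disjoint from $\mathit{Rej}$.*

*Proof.* Use Bennett's history tape [15]. A vertex encodes, in fixed-length binary blocks, two tracks padded with blanks: a configuration and a list of instructions. An edge executes one instruction and appends it to the list, provided there is room. Words that encode nothing are isolated. A finite automaton recognizes this relation.

The set $I$ encodes the initial configuration with the empty list. The sets $\mathit{Acc}$ and $\mathit{Rej}$ are determined by the control state, and $\mathit{Even}$ by the parity of the list length. This gives 1 and 2.

The last listed instruction determines the predecessor of a vertex. Hence components are directed paths, and vertices of $I$ begin their paths. If $M$ accepts, $Z$ consists of finitely many words, each followed by any number of blank blocks, and none is rejecting. ∎

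In both reductions $\mathbf{SPEC}$ generates a controllable sublanguage $K$ of $L_m(\mathbf G)$. Every solution has $L\subseteq\overline K$ and obeys the following rule.

**(F)** A string of $L-K$ has a next event in $L$, and $L$ is closed under uncontrollable continuations in $\overline K$.

**Proposition 2.** *If $\mathcal N$ has a channel $\mathbf{CH}(i,r,j)$ with $r$ controllable, then $\mathrm{DRS}(\mathcal N)$ is undecidable.*

The difficulty is that the sender can avoid ambiguity by disabling $r$. We make marking require that $r$ win a sequence of races against an uncontrollable event. Each race can also be lost, and the losing histories form a chain of twins. Each history in the chain must then write one step of $M$.

*Proof.*

**Construction.** Agent $j$ has one marked state, with controllable selfloops $t,e,a_0,a_1$. Agent $i$ has controllable events $r,d,\hat t,\hat e,\hat a_0,\hat a_1$. Its uncontrollable events are $c$ and the *challenges* $\kappa(h,b)$, for $h\in\mathbb Z_3$ and $b\in\{0,1\}$. No other event has a transition in the plant.

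Each event of $j$ will be followed by its hatted echo. Write $\mathbf t=t\hat t$, and similarly $\mathbf e,\mathbf a_0,\mathbf a_1$. Identify $\alpha\in\{0,1\}^2$ with a number in $\{0,1,2,3\}$, and put
$$B_2=rrc,\qquad B_1=rcr,\qquad B_0=crr,\qquad W_\alpha=d^{\alpha}\,r\,d^{3-\alpha}.$$
For $1\le k\le m$ define
$$U(k,m)=\begin{cases}(\mathbf tB_2)^{k-1}\,\mathbf tB_1\,(\mathbf tB_0)^{m-1-k},&k<m,\\ (\mathbf tB_2)^{m-1},&k=m.\end{cases}$$
A *row* is a nonempty word $\rho=\alpha_1\cdots\alpha_l$ over $\{0,1\}^2$. Denote its two tracks by $x$ and $y$, and put
$$R(\rho)=\mathbf tW_{\alpha_1}\,c\,\mathbf tW_{\alpha_2}\,c\cdots\mathbf tW_{\alpha_l}.$$
A *trial* is a string $U(k,m)\,\mathbf e\,R(\rho)$ followed by one of three endings:

- $\kappa(k,y_l)\,\mathbf a_0$;
- $\kappa(k-1,1-x_l)\,\mathbf a_1$;
- $c\,\mathbf e$, provided $\rho\in E$, with $x\in I$ if $k=1$ and $y\in\mathit{Acc}$ if $k=m$.

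A trial with the third ending is *complete*. It is *successful* if in addition $k=m$. No trial is a proper prefix of another. Let $K$ consist of the concatenations of trials whose last trial is successful. This language is regular: about $k$, an automaton need only remember $k\bmod 3$ and whether $k=1$ or $k=m$.

Let $\mathbf G_i$ be a trim generator of the projection of $K$ onto $\Sigma_i$. The echoes let $\mathbf G_i$ track the whole string. Wherever $\overline K$ expects an event of $j$ or an echo, only echoes are eligible in $\mathbf G_i$. Hence $K$ is controllable.

**A solution implies that $M$ accepts.** Write $r'$ for $r'_j$. The channel admits these runs:

| Block | Run | Observation by $j$ |
|---|---|---|
| $B_2$ | $r\,r'\,r\,c\,r'$ | $r'c\,r'$ |
| $B_1$ | $r\,r'\,c\,r\,r'$ | $r'c\,r'$ |
| $B_1$ | $r\,c\,r'\,r\,r'$ | $c\,r'r'$ |
| $B_0$ | $c\,r\,r'\,r\,r'$ | $c\,r'r'$ |
| $W_\alpha$ | $W_\alpha\,r'$ | $ddd\,r'$ |

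By Lemma 2(b), twins remain twins when extended within $L$ by a pair $(B_2,B_1)$, $(B_1,B_0)$ or $(W_\alpha,W_\beta)$.

Call a list of strings of $L$ a *chain* if consecutive members are $j$-twins. If one member continues with an event of $j$, then all do, by Lemma 2(a). The echo follows by (F), and the extended list is again a chain.

Since $L_m\neq\emptyset$, it contains a string
$$s_0\,U(m,m)\,\mathbf e\,R(\rho_m)\,c\,\mathbf e, \tag{2}$$
where $s_0$ is a concatenation of trials. We claim that $s_0U(1,p),\dots,s_0U(p,p)$ is a chain for every $p\le m$.

This is clear for $p=1$. Suppose it holds for some $p<m$. By (2) the last member continues with $\mathbf t$, so all members do. For $k<p$, rule (F) then forces $B_0$. The last member continues with $B_2=rrc$ by (2). After the first $r$ of that block, the uncontrollable event $c$ is eligible. So by (F) it also continues with $B_1=rcr$. Neighbors in the new list have been extended by $(B_0,B_0)$, $(B_0,B_1)$ or $(B_1,B_2)$, which proves the claim.

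Now extend all $m$ members by $\mathbf e$ and follow (2) one column at a time. All members continue with $\mathbf t$. By (F) each then continues with some $W_\alpha$. Choose one for each member, following (2) for the last. The result is a chain. Let $(x^k_l,y^k_l)$ be the letter chosen for member $k$ in column $l$.

Suppose $y^k_l\ne x^{k+1}_l$. Then the same uncontrollable challenge
$$\kappa(k,y^k_l)=\kappa(k,1-x^{k+1}_l)$$
follows members $k$ and $k+1$, giving twins. The first must continue with $a_0$, while the second cannot. This contradicts Lemma 2(a). Hence $y^k_l=x^{k+1}_l$ for all $k<m$. Extend every member by $c$ and go on to the next column.

After the last column, member $m$ continues with $\mathbf e$, so all do. All $m$ trials are therefore complete. Their rows are consecutive edges of a path from $I$ to $\mathit{Acc}$, and $M$ accepts.

**If $M$ accepts, there is a solution.** Fix such a path, with edges $\rho_1,\dots,\rho_m$ of common length $\ell$. Let $K_0\subseteq K$ use only trials with this $m$ in which the row is a prefix of $\rho_k$, and equals $\rho_k$ if the trial is complete. No uncontrollable continuation has been removed, so $K_0$ is controllable. Agent $i$ sees every occurring event directly. Its controller follows $\overline{K_0}$ and marks $K_0$. All other controllers mark every state.

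In each trial, $\mathbf{LOC}_j$ issues the fixed sequence $t^{m-1}e\,t^\ell e$. It enables each event only after seeing all preceding unchanneled events and all outstanding signals: two per $B$-block and one per $W$-block. If a challenge interrupts the sequence, it waits for the signal, answers, and restarts after the echo.

To find the answer, it counts the number $v$ of $B$-blocks in the current trial in which a signal preceded $c$. The channel is empty when each block begins. Every $B_2$ is counted, because its second $r$ needs an empty channel. No $B_0$ is counted. Thus $k\in\{v,v+1\}$.

If both values lie in $\{1,\dots,m\}$, then $y^v_l=x^{v+1}_l$, so the four challenges of these two members in column $l$ are distinct. The observed challenge therefore determines $k$ and the required answer.

Consequently $\mathbf{LOC}'_j$ enables only the event prescribed by $\overline{K_0}$, and does enable it at settled strings. Lemma 1(b) gives (P1) and (P2). Condition (P3) is vacuous. ∎

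### C. Several Uncontrollable Events

With two channeled events, a receiver can wait for whichever arrives first. Delivery on demand is then no longer unique, and the argument of Theorem 2 fails.

**Proposition 3.** *If $\mathcal N$ channels at least two distinct events, all uncontrollable, then $\mathrm{DRS}(\mathcal N)$ is undecidable.*

The proof is in Appendix B. This completes the proof of Theorem 1.

**Remark 1.** Candidate controllers can be checked by the tests of [1]. Hence, for the undecidable networks, no computable function of the instance bounds the size of a smallest solution. Moreover, the arguments that start from a solution never use finiteness of the controllers. Propositions 2 and 3 therefore also hold if infinite-state controllers are admitted.

## IV. Example: Robot and Lathe

Consider a reduced cell inspired by the workcell of [1]. The lathe alternates a controllable start $s$ with an uncontrollable finish $f$. The robot has controllable selfloops $l$ (load the lathe) and $p$ (park a spare part). Parking is allowed only while the lathe is occupied:
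$$K=(l\,p^*s\,p^*f)^*.$$
This language is controllable, so it is the optimal behavior. Let $f$ be slow for the robot.

No choice of local controllers makes $K$ the behavior of a solution. By Theorem 2 it suffices to consider flag policies. While the lathe is working, $f$ is eligible, so the flag is 0 by (V1). If $p$ is permitted there, its label must be *free*. Since $\varphi$ does not see $f$, the event $p$ is also permitted just after $f$, violating the specification.

A smaller behavior is achievable. Label $p$ *free* between $l$ and the next $s$. Label $l$ *free* initially, and *take* just after each $s$. Use *off* elsewhere, and let the lathe start once after each load. This policy is valid and has marked behavior
$$(l\,p^*s\,f)^*.$$
By the preceding paragraph, this is the largest marked behavior of any solution.

## V. Conclusions and Future Work

For the architecture of [1], we have determined which channel networks admit a decision procedure for the existence of delay-robust nonblocking supervisors. A single uncontrollable channeled event acts as a flag and permits exponential-time synthesis. Every other nonempty network gives an undecidable problem, although each candidate solution can be verified.

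The reductions use instantaneous auxiliary events and controllers that cannot read channel states. We have not treated architectures that forbid all instantaneous communication, or in which a sender may postpone its other events until an acknowledgement arrives. It would also be useful to find classes of plants for which several channeled events still act as flags.

## Appendix A: Proof of Proposition 1

**Upper bound.** Complete $\mathbf{SPEC}$ with an unmarked dump state. Let $Q$ consist of triples of a plant state, a specification state and a flag vector. For fixed $\mathcal N$, its size is polynomial. A triple is *marked* if its first two entries are marked. It is *unsafe* if $r$ is eligible and some flag is 1.

Given $\varphi$, consider a game on positions $(u,\xi)\in\Theta^*\times Q$. An event outside $\Sigma_F$ is *forced* if Definition 2 permits it. An event is *available* if it is forced, or is an eligible event of $\Sigma_F$. Executing $\sigma$ appends $\pi\sigma$ to $u$ and updates $\xi$.

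At an unsafe position Eve loses. Otherwise she proposes an available event, or proposes to stop if $\xi$ is marked. If she has no proposal, she loses. Adam either accepts her proposal or overrides it with a forced event. Eve wins if a stop is accepted or if Adam overrides infinitely often.

If $(\varphi,\psi)$ is valid, Eve wins by always following a shortest completion to $K$ within $L(\varphi,\psi)$ and then proposing to stop. Overrides keep the play in this language, and (V1) keeps it safe.

Conversely, suppose $\varphi$ is finite-state and Eve wins. Replacing $u$ by the state of the automaton for $\varphi$ makes the game finite. Her winning region is safe and closed under forced events. From each of its positions, a winning play against an Adam who never overrides reaches a marked triple without leaving the region. Let $\psi$ permit exactly those events of $\Sigma_F$ that lead into the region. Then $(\varphi,\psi)$ is finite-state and valid.

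This is the acceptance game of an alternating Büchi automaton with $O(|Q|)$ states, reading the tree $\Theta^*$ labeled by $\varphi(u,\cdot)$. Moves on $r$ stay at a tree node. Two such moves cannot be consecutive, so they can be absorbed into the transition formulas.

By [16], the automaton can be made nondeterministic with exponentially many states, its nonemptiness can be decided in exponential time, and a finite-state accepted tree can be found if one exists. Enumerating the labels and successor tuples also takes exponential time. Theorem 2 converts the resulting policy into controllers.

**Lower bound.** A safety game with imperfect information has states $1,\dots,N$, a nonempty successor set for each state and action, and an observation $o(y)$ for each state. Deciding whether an observation-based strategy avoids a set of bad states forever is EXPTIME-complete, and finite memory suffices [17]. Assume the initial state is not bad.

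The receiver has a controllable selfloop for each action $a$. In game state $x$, the sender offers a controllable echo $\hat a$. It then uncontrollably generates $d^y\,r\,d^{N-y}$ for any $a$-successor $y$ of $x$. If $y$ is bad, it generates *fail*. Otherwise it generates either *halt* or $o(y)$, and in the latter case continues from $y$. These last events are uncontrollable. The sender's marker states are the terminal states after *halt* and *fail*. The specification requires rounds that begin with $a\hat a$, the last of which ends in *halt*.

A finite-memory winning strategy gives a valid flag policy: label its first action *free*, its later actions *take*, and everything else *off*, and let $\psi$ supply the echoes.

Conversely, take a valid policy. At the start of a round, $\pi s$ depends only on the history of actions and observations. So does the flag, which is the number of past rounds minus the number of *take* events. The permitted actions thus depend only on that history, and by (V2) there is at least one. Choose one for each history. Its echo must be permitted, every successor can then occur, and (V2) excludes *fail*. This strategy is winning. ∎

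## Appendix B: Proof of Proposition 3

**Two configurations.** There are agents $C\ne D$ and channeled events $r\neq q$ in one of these configurations:

- *crossed:* $r$ is slow for $D$ and fast for $C$, while $q$ is slow for $C$ and fast for $D$;
- *nested:* both events are slow for $D$ and fast for $C$.

To see this, let $S_j$ be the set of events slow for $j$. Two incomparable sets give the crossed case. Otherwise the sets form a chain, and the largest, $S_D$, contains distinct events $r,q$. No event is slow for its owner. So the smaller of the sets belonging to the owners of $r$ and $q$ contains neither event, and gives $C$.

**A coloring problem.** The *points* of a word over $\{0,1,*\}$ are the binary words obtained by filling its stars. Two words *meet* if they share a point. Put
$$\langle f,x,y\rangle=f\;x_1y_1\,0\;x_2y_2\,0\cdots x_ly_l\,1.$$
Using Lemma 3, define the following *cubes*:

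- kind 0: $\langle0,x,*^l\rangle$ for each vertex $x\in\mathit{Even}$, and $\langle1,*^l,y\rangle$ for each vertex $y\notin\mathit{Even}$;
- kind 1: $\langle*,x,y\rangle$ whenever $x\in\mathit{Even}$ and $y$ are joined by an edge in either direction.

The cubes form a regular prefix-free language. The *boundary condition* assigns color 0 to the cubes of vertices in $I$, and color 1 to those of vertices in $\mathit{Rej}$. A 2-coloring is *good* if it satisfies this condition and gives different colors to meeting cubes of different kinds.

An edge cube meets the cubes of both its ends, so a good coloring gives those ends the same color. If $M$ rejects, no good coloring exists.

If $M$ accepts, set $\zeta(p)=0$ when $p=\langle0,x,y\rangle$ with $x\in Z$, or $p=\langle1,x,y\rangle$ with $y\in Z$. Set $\zeta(p)=1$ for all other binary words. Then $\zeta$ is finite-state and constant on each cube. Hence
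$$\chi(z)=\zeta(p)\oplus\mathrm{kind}(z),\qquad p\text{ any point of }z, \tag{3}$$
is a finite-state good coloring.

**Construction.** Encode the symbols $0,1,*$ by $10,01,11$. Each cube has one or more *worlds*, which are words over $\{0,1\}^2$.

- In the nested case, its only world has these code pairs as its letters. This world is called *honest*.
- In the crossed case, its worlds have the concatenated code pairs on the first track and an arbitrary second track. A world is *honest* if its second track is a point of the cube with every bit doubled.

In both cases the worlds form a regular prefix-free language. A letter $(\alpha,\beta)$ is represented by the *round*
$$g\,r^{\alpha}c\;\;h\,q^{\beta}d\;\;\mu\;\;t\;\;g\,r^{1-\alpha}c\;\;h\,q^{1-\beta}d\;\;t_1\cdots t_n. \tag{4}$$
The owner of $r$ owns the controllable event $g$ and the uncontrollable event $c$. Its plant has a factor generating the closure of $(grcgc+gcgrc)^*$. The owner of $q$ has the analogous factor with $h,q,d$.

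All remaining new events are controllable selfloops. Agent $C$ owns $\mu\in\{\mathit{more},\mathit{last}\}$, *abort*, and two color events. Agent $D$ owns $t$ and two answer events. Each agent $j$ owns $t_j$. All plant states are marked, and no other event has a transition.

The language $K$ contains two types of strings.

1. The rounds of a world, with $\mu=\mathit{last}$ exactly in the final round, followed by a color and an answer. The color must respect the boundary condition. If the world is honest, the answer must be the kind of its cube.
2. The rounds of a proper prefix of a world, all with $\mu=\mathit{more}$, followed by $g\,r^\alpha c\,h\,q^\beta d\;\mathit{abort}$. Here $(\alpha,\beta)$ is a letter after which no extension to a world exists.

This language is regular and prefix-free. It is controllable, because every uncontrollable choice of $(\alpha,\beta)$ is provided for.

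**A solution yields a good coloring.** Before the color event, each nonterminal string of $\overline K$ has either a unique next event or only uncontrollable ones. By (F), $L$ contains the rounds of every world.

Consider two letters that differ in just one bit, whose event is slow for an agent $X$. Run the round with bit 0 promptly. In the round with bit 1, hold the signal to $X$ until the place where the event occurs in the other round, and deliver all other signals promptly. If $\mu$ is the same, $X$ observes the same sequence. By Lemma 2(b), such pairs of rounds preserve $X$-twins, as do equal rounds.

In the nested case, the worlds of meeting cubes differ in at most one bit per letter. They therefore give $D$-twins.

In the crossed case, all worlds of one cube give $C$-twins, so by Lemma 2(a) they admit the same colors. Meeting cubes have honest worlds with the same second track, and these give $D$-twins.

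In either case, (F) lets us choose for each cube a color admitted in $L$ after all its worlds. Suppose meeting cubes of different kinds receive the same color. Their honest $D$-twins remain twins after that color, yet require different answers. This contradicts (F) and Lemma 2(a). The coloring is therefore good, and $M$ does not reject.

**If $M$ accepts, there is a solution.** The unchanneled events tell every agent whose turn it is. Each controller enables its events only in turn, with two waiting rules:

- agent $j$ enables $t_j$ only after observing both $r$ and $q$ in the current round, directly or by signal;
- in the nested case, $D$ enables $t$ only after at least one signal of the current round has arrived.

Both rules are satisfied at settled strings when the event's turn has come. For the second rule, note that the letter $(0,0)$ leads to *abort*.

Agent $C$ sees the tracks that determine the cube. It chooses *more*, *last* or *abort* as $K$ requires, and announces the color (3). It marks the strings that have reached *abort* or an answer. All other controllers mark every state.

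Agent $D$ feeds a binary word $p$ to the automaton for $\zeta$. In the crossed case it reads every other bit of the second track. In the nested case it takes bit 0 if $r'_D$ has arrived when $t$ occurs, and bit 1 otherwise, in which case $q'_D$ has arrived. For an honest world, $p$ is a point of the cube under every schedule.

Agent $D$ answers with the announced color plus $\zeta(p)$ modulo 2. For an honest world, (3) shows that this is the kind of the cube. In the crossed case the answer depends only on events fast for $D$. So in every case the answer is independent of the delays.

These choices define a sublanguage $K_0\subseteq K$ satisfying Lemma 1(b), which gives (P1) and (P2). Finally, each of $r,q$ is eligible only in a round in which it has not yet occurred. The first waiting rule empties all channels before a new round begins. Thus (P3) holds. ∎
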